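# Talagrand's Inequality for Empirical Processes of Uniformly Mixing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Talagrand's inequality turns a bound on the expected supremum of an empirical process into a high-probability guarantee, and it underlies many fast rates in learning theory. Samson (2000) extended it to dependent data, but with a variance term in which the supremum is taken separately at every observation. He asked whether the supremum can be moved outside the sum. We prove that it can for every $\phi$-mixing sequence satisfying his condition $\sum_k\sqrt{\phi(k)}<\infty$. The bound controls both tails around the exact mean, contains no logarithm of the sample size, and needs neither stationarity nor the Markov property. As an application, we obtain risk bounds whose confidence term is of order $\log(1/\delta)/n$, even under polynomial mixing.

## 1 Introduction

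Many guarantees in statistical learning reduce to bounding the supremum of a sum over a class of functions. For independent data, Talagrand (1996) showed that such a supremum obeys a Bernstein-type inequality around its mean. Bousquet (2002) and Klein and Rio (2005) later sharpened the constants. The variance term in these results shrinks when the class is localized around a good predictor, which is what makes fast rates possible (Bartlett et al., 2005).

For dependent data, a standard tool is the work of Samson (2000), which builds on the coupling method of Marton (1996). It has been used in reinforcement learning (Farahmand and Szepesvári, 2011) and in time-series regression (Ziemann and Tu, 2022). For classes of signed functions, however, Samson's variance term is a sum of suprema, where Talagrand's is a supremum of sums. The former need not shrink under localization. Samson left open whether Talagrand's term can be recovered (see also the discussion in Adamczak, 2008).

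Other approaches reduce to the independent case, at a price. Blocking (Yu, 1994) needs blocks that grow with the sample size and the confidence level. Regeneration (Adamczak, 2008; Adamczak and Bednorz, 2015; Bertail and Portier, 2019) applies to Markov chains, and these bounds control deviations above a multiple of the mean with an extra factor $\log n$. Ralaivola and Amini (2015) treat graph-dependent samples, which can be covered by exactly independent subsamples.

We answer Samson's question for $\phi$-mixing sequences. Our dependence constant is at most of the order that he obtains for these sequences, and is often smaller. The proof follows a penalized supremum through time. The penalties pay for redrawing windows of the sample, and we show that their total is controlled by Talagrand's variance term.

## 2 Background and Notation

Let $X=(X_1,\dots,X_n)$ be random variables with values in arbitrary measurable spaces. For a set of indices $I$, write $X_I=(X_i)_{i\in I}$. The *uniform mixing coefficients* are

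$$\phi(k)=\sup\big\{|\mathbb P(E\mid H)-\mathbb P(E)| : 1\le s\le n-k,\ H\in\sigma(X_{[1,s]}),\ \mathbb P(H)>0,\ E\in\sigma(X_{[s+k,n]})\big\},$$

with $\phi(k)=0$ for $k\ge n$. They are nonincreasing in $k$. We measure dependence by

$$\Lambda=1+\sum_{k\ge1}\sqrt{\phi(k)},\qquad \tau=\min_{m\ge1}\ m\Big(1+\sum_{k\ge0}\sqrt{\phi(km+1)}\Big)^2 .$$

Taking $m=1$ shows that $\tau\le\Lambda^2$.

Let $\mathcal F$ be a countable class of tuples $f=(f_1,\dots,f_n)$ of measurable functions with $|f_i|\le b$. Let $(c_f)_{f\in\mathcal F}$ be real numbers that are bounded above. Define

$$Z=\sup_{f\in\mathcal F}\Big\{c_f+\sum_{i=1}^n f_i(X_i)\Big\},\qquad V=\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n f_i(X_i)^2 .$$

Centered sums are covered by the choice of $c_f$, and absolute values by adding $-f$ to the class.

Samson (2000, Theorem 3) bounds deviations at confidence $e^{-t}$ by a multiple of

$$\|\Gamma\|\sqrt{V_{\rm strong}\,t}+\|\Gamma\|^2bt,\qquad V_{\rm strong}=\mathbb E\sum_{i=1}^n\sup_{f\in\mathcal F} f_i(X_i)^2 .$$

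Here $\Gamma$ is a matrix of dependence coefficients, whose norm he bounds by a multiple of $\Lambda$ for $\phi$-mixing sequences. The ratio $V_{\rm strong}/V$ can be of order $n$.

## 3 A general concentration bound

Our main result replaces $V_{\rm strong}$ by $V$.

**Theorem 1.** *There is a universal constant $C$ such that, for all $|\lambda|\le 1/(C\tau b)$,*

$$\log\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le C\tau V\lambda^2. \tag{1}$$

*Consequently, for every $t>0$ and either choice of sign,*

$$\mathbb P\Big(\pm(Z-\mathbb EZ)>2\sqrt{C\tau Vt}+C\tau bt\Big)\le e^{-t}. \tag{2}$$

The proof is in the appendix. We outline it here.

For independent data, one redraws each observation and evaluates the maximizing function at the new value (Boucheron et al., 2003). The new values form a second sample, so their total cost is bounded by $V$. For dependent data, one must redraw a whole window given both its past and its future. The values produced in different windows then need not resemble a sample of the process.

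We show that, outside an event of small probability, the left half of a redrawn window behaves as if drawn given only the past. Likewise, the right half behaves as if drawn given only the future. Each half is compared with $V$ by a separate argument. Exceptional events are passed on to windows of twice the length, so no additive error remains.

The costs of the two halves are inserted into the supremum as penalties. Penalized suprema are familiar from the infimum-convolution method for product measures (Maurey, 1991; Samson, 2007). Here the penalties vary with time and with the sample, and they yield an exponential supermartingale.

## 4 Application to risk minimization

Let $\mathcal H$ be a countable set of predictors with excess losses $\ell_h$ satisfying $|\ell_h|\le b$. Define

$$\mathcal R_n(h)=\frac1n\sum_{i=1}^n\ell_h(X_i),\qquad \mathcal R(h)=\mathbb E\,\mathcal R_n(h),\qquad \mathcal S_n(h)=\frac1n\sum_{i=1}^n\ell_h(X_i)^2 .$$

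Combining Theorem 1 with the rescaling argument of Bartlett et al. (2005) gives the following result.

**Theorem 2.** *Suppose that $r_*,K>0$ satisfy*

$$\mathbb E\sup_h\frac{|\mathcal R(h)-\mathcal R_n(h)|}{\max\{r_*,\mathcal R(h)\}}\le\frac14,\qquad \mathbb E\sup_h\frac{\mathcal S_n(h)}{\max\{r_*,\mathcal R(h)\}}\le K. \tag{3}$$

*Then, for a universal constant $C'$ and any $0<\delta<1$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$\mathcal R(h)\le\max\Big\{2\mathcal R_n(h),\ r_*,\ \frac{C'\tau(K+b)\log(1/\delta)}{n}\Big\}.$$

*Proof.* Let $r$ be the larger of the last two terms. Both conditions in (3) remain true with $r$ in place of $r_*$. Put $\alpha_h=r/\max\{r,\mathcal R(h)\}\le1$, and apply Theorem 1 with $f_i=-\alpha_h\ell_h$ and $c_f=n\alpha_h\mathcal R(h)$.

By (3), $\mathbb EZ\le nr/4$ and $V\le nKr$. If $C'$ is large enough, (2) gives $Z\le nr/2$ with probability at least $1-\delta$. On this event, every $h$ with $\mathcal R(h)>r$ satisfies $\mathcal R(h)-\mathcal R_n(h)\le\mathcal R(h)/2$. □

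The first term of the bound is nonpositive for an empirical risk minimizer, provided the comparator belongs to $\mathcal H$. The second measures complexity and involves only expectations. The third is the whole cost of confidence, and differs from the independent case only by the factor $\tau$.

### 4.1 Bounding the dependence constant

The definition of $\tau$ gives the following bounds.

- If the sequence is $m$-dependent with $m\ge1$, then $\tau\le4m$. No representation through independent variables is needed.
- If $\phi(k)\le2^{-\lfloor k/t_0\rfloor}$ for an integer $t_0$, then $\tau\le20t_0$. This covers Markov and hidden Markov chains with mixing time $t_0$ and any initial distribution.
- If $\phi(k)\le ak^{-p}$ with $p>2$, then $\tau$ is bounded in terms of $a$ and $p$ alone.

## 5 Examples

### 5.1 Case Study: Repeated Observations

Let $m$ divide $n$, and repeat each of $n/m$ independent random signs $m$ times. Take the single function $f_i(x)=bx$. Then $\tau\le4m$ and $\operatorname{Var}Z=mV$. Letting $\lambda\to0$ in (1) gives $\operatorname{Var}Z\le2C\tau V$, so the factor $\tau V$ has the right order.

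Next, let $n=m$ and repeat a single Bernoulli$(q)$ variable. As $q\to0$, an inequality $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le4CmV\lambda^2$ becomes $e^u-1-u\le4Cu^2$, where $u=\lambda mb$. This forces $u$ to be bounded above. The range of $\lambda$ is therefore also of the right order for $m$-dependent sequences.

### 5.2 Case Study: Least Squares

Consider regression with identically distributed observations, with responses and predictions in $[-1,1]$. Let $\mathcal H$ be a countable subset of a convex class with risk minimizer $h^*$. The excess square loss satisfies $\ell_h^2\le16(h-h^*)^2$ and $\mathbb E(h-h^*)^2\le\mathcal R(h)$. Thus $K$ is a constant when empirical squared distances are comparable to true ones above the level $r_*$. The confidence term in Theorem 2 is then of order $\tau t/n$, where $t=\log(1/\delta)$.

In the same argument, $V_{\rm strong}$ may remain of order $n$ for all $r$, which gives $(\Lambda^2t/n)^{1/2}$. One could instead split the functions into positive and negative parts and use Samson's bound for nonnegative classes. The variance term is then $b\,\mathbb E\sup_f\sum_i|f_i(X_i)|$, which can be of order $n\sqrt r$ and leads to $(\Lambda^2t/n)^{2/3}$. Finally, when $\phi(k)\le k^{-p}$, the usual blocking argument uses blocks of length about $(n/\delta)^{1/(p+1)}$, and this length multiplies $t/n$.

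## 6 Discussion

Theorem 1 shows that the Bernstein form of Talagrand's inequality, with its original variance term, holds under Samson's summability condition. The proof uses nothing about the process beyond its mixing coefficients.

Some earlier results are stronger in other directions. The regeneration bounds cover chains that are not uniformly ergodic, and they use the asymptotic variance. For the square loss, Ziemann et al. (2024) obtain leading terms free of mixing constants, under a norm-equivalence condition and after a burn-in.

One refinement of Samson's question remains open. His inequality is stated in terms of $\|\Gamma\|$, which for some non-Markov sequences may be much smaller than $\sqrt\tau$. We do not prove that $\tau$ can be replaced by $\|\Gamma\|^2$ for those sequences.

## References

R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13:1000–1034, 2008.

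R. Adamczak and W. Bednorz. Exponential concentration inequalities for additive functionals of Markov chains. *ESAIM: Probability and Statistics*, 19:440–481, 2015.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

P. Bertail and F. Portier. Rademacher complexity for Markov chains: Applications to kernel smoothing and Metropolis–Hastings. *Bernoulli*, 25(4B), 2019.

S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *Annals of Probability*, 31(3):1583–1614, 2003.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

A. M. Farahmand and Cs. Szepesvári. Model selection in reinforcement learning. *Machine Learning*, 85(3):299–332, 2011.

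I. A. Ibragimov. Some limit theorems for stationary processes. *Theory of Probability and Its Applications*, 7(4):349–382, 1962.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33(3):1060–1077, 2005.

K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6:556–571, 1996.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

L. Ralaivola and M.-R. Amini. Entropy-based concentration inequalities for dependent variables. In *ICML*, 2015.

P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Annals of Probability*, 28(1):416–461, 2000.

P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Annales de l'IHP Probabilités et Statistiques*, 43(3):321–338, 2007.

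M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

M. Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126:505–563, 1996.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22(1):94–116, 1994.

I. Ziemann and S. Tu. Learning with little mixing. In *NeurIPS*, 2022.

I. Ziemann, S. Tu, G. J. Pappas, and N. Matni. Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. In *ICML*, 2024.

# 7 Appendix

## 7.1 Conventions

Until the last part of Section 7.6, we assume that each $X_i$ takes finitely many values, that $\mathcal F$ is finite, and that $b=1$. Sequences $x$ range over the support of $X$. The symbol $\lesssim$ hides universal constants, and $c>0$ denotes a sufficiently small universal constant.

Write $\mathbb P_i,\mathbb E_i$ for conditioning on $X_1,\dots,X_i$, and put $D_iF=\mathbb E_iF-\mathbb E_{i-1}F$. The definition of $\phi$ gives the following fact.

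> **(M)** For $0\le s'\le s$, the laws of $X_{[s+k,n]}$ under $\mathbb P_s$ and $\mathbb P_{s'}$ are within $2\phi(k)$ in total variation. If $s'=0$, they are within $\phi(k)$.

We also use two classical results.

- *Covariance inequality* (Ibragimov, 1962). If $|\mathbb P(E\mid H)-\mathbb P(E)|\le\varepsilon$ for all $H\in\sigma(\xi)$ of positive probability and all $E\in\sigma(\xi')$, then $|\operatorname{Cov}(\xi,\xi')|\le2\sqrt\varepsilon\,\|\xi\|_2\|\xi'\|_2$.
- *Minimax theorem* (Sion, 1958). A continuous convex–concave function on a product of compact convex subsets of Euclidean spaces has a saddle point.

A *scale* is a number $m\in\{1,2,4,\dots,m^*\}$, where $m^*$ is the least power of two with $m^*\ge n$. Sums over $m$ and $m'$ run over scales. For each $i$ and $m$, define the following subsets of $\{1,\dots,n\}$:

$$A_{i,m}=[i,i+m),\quad B_{i,m}=[i+m,i+2m),\quad J_{i,m}=A_{i,m}\cup B_{i,m},\quad T_{i,m}=[i+2m,n].$$

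These are the left half, the right half, the window and the tail. We drop the subscripts when they are clear.

Let $\psi_m=\sum_{m'\ge m}\phi(m')$, $\psi_{1/2}=1+\psi_1$ and $a_m=m\sqrt{\psi_{m/2}}$. Monotonicity of $\phi$ gives $\sum_m m\sqrt{\phi(m)}\le2(\Lambda-1)$. Hence

$$\sum_m a_m\le1+4\sum_m m\sqrt{\phi(m)}\le8\Lambda .$$

Define the weights

$$w_m=\frac{a_m}{\sum_{m'}a_{m'}},\qquad \nu_d=\mathbf 1\{d=0\}+\sum_{m>d/2}\frac{w_m}m\quad(d\ge0),\qquad \omega_{ij}=\sum_{0\le d<j-i}\nu_d .$$

Then $\sum_d\nu_d=3$ and $0\le\omega_{ij}\le3$. Also, $\omega_{i-1,j}-\omega_{ij}=\nu_{j-i}$ for $j\ge i$. For any numbers $y_j$,

$$\sum_{j\ge i}\nu_{j-i}\,y_j=y_i+\sum_m\frac{w_m}{m}\sum_{j\in J_{i,m}}y_j. \tag{4}$$

## 7.2 A resampling inequality with exceptional events

Fix $i$ and the values of $X_1,\dots,X_{i-1}$. Write $\mathbb P',\mathbb E'$ for the conditional probability and expectation. Let $X^m$ be obtained from $X$ by redrawing $X_{J_{i,m}}$ from its conditional law given all other coordinates. The pair $(X,X^m)$ is exchangeable.

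**Lemma 3.** *Let $F$ be a function of $X$.*

*(a) Let $\mathcal A_m$ be events, possibly involving extra randomness, such that $\mathbb P'(\mathcal A_m^c\mid X_i)\le40\phi(m)$ and $\mathbb P'(\mathcal A_m^c\mid X^m_i)\le40\phi(m)$. Then*

$$\mathbb E'(D_iF)^2\lesssim\Lambda^2\sum_m\frac{w_m}{m^2}\,\mathbb E'\big[(F(X)-F(X^m))_+^2\mathbf 1_{\mathcal A_m}\big].$$

*(b) If, for every scale $m$, $|F(x)-F(x')|\le16m$ whenever $x$ and $x'$ differ only on $J_{i,m}$, then $|D_iF|\lesssim\Lambda$.*

*Proof.* Put $\mathcal G_m=\sigma(X_{T_{i,m}})$. These $\sigma$-fields decrease with $m$, and $\mathcal G_{m^*}$ is trivial. Norms are taken in $L^2(\mathbb P')$.

(a) Let $q_m$ denote the expectation in the $m$-th summand. Call a pair $(x,x')$ *good* if $\mathcal A_m$ has conditional probability at least $1/2$ both given $(X,X^m)=(x,x')$ and given $(X,X^m)=(x',x)$. By Markov's inequality and exchangeability,

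$$\mathbb P'(\text{not good}\mid X_i)\lesssim\phi(m),\qquad \mathbb E'\big[(F(X)-F(X^m))^2\mathbf 1_{\rm good}\big]\le4q_m .$$

Let $S_m=\{\mathbb P'(\text{not good}\mid X)\le1/4\}$, so that $\mathbb P'(S_m^c\mid X_i)\lesssim\phi(m)$. Let $M_m$ be a conditional median of $F$ given $\mathcal G_m$. Given $X=x\in S_m$, with probability at least $1/4$ the pair is good and $|F(x)-F(X^m)|\ge|F(x)-M_m|$. Therefore

$$\|(F-M_m)\mathbf 1_{S_m}\|^2\le16q_m. \tag{5}$$

Put $\bar S_m=\bigcap_{m'\ge m}S_{m'}$. These events increase with $m$, and $\mathbb P'(\bar S_m^c\mid X_i)\lesssim\psi_m$. Let $h=D_iF$, which is a centered function of $X_i$. Define $h_{1/2}=h$ and

$$h_m=h\,\mathbf 1_{\bar S_m^c}+\frac{\mathbb E'[h\mathbf 1_{\bar S_m}\mid\mathcal G_m]}{\mathbb P'(\bar S_m\mid\mathcal G_m)}\,\mathbf 1_{\bar S_m}.$$

Since $\phi(m^*)=0$, we have $h_{m^*}=0$. We claim that

$$\|h_m\|^2\lesssim\psi_m\|h\|^2. \tag{6}$$

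Let $N=\{\mathbb P'(\bar S_m\mid\mathcal G_m)<1/2\}\in\mathcal G_m$. Markov's inequality gives $\mathbb P'(N)\lesssim\psi_m$, and then (M) gives $\mathbb P'(N\mid X_i)\lesssim\psi_m$. By Jensen's inequality, the contribution of $\bar S_m^c\cup N$ to $\|h_m\|^2$ is at most

$$\mathbb E'\big[h^2\mathbf 1_{\bar S_m^c\cup N}\big]\lesssim\psi_m\|h\|^2 .$$

On the remaining event,

$$|h_m|\le2\big|\mathbb E'[h\mid\mathcal G_m]\big|+2\big|\mathbb E'[h\mathbf 1_{\bar S_m^c}\mid\mathcal G_m]\big| .$$

By (M) and the covariance inequality, the first term has squared norm $\lesssim\phi(m)\|h\|^2$. The second has squared norm $\lesssim\psi_m\|h\|^2$. This proves (6).

The function $h-h_m$ vanishes outside $\bar S_m$ and has zero conditional mean given $\mathcal G_m$. Since $\bar S_m$ increases and $\mathcal G_m$ decreases, $h_{m/2}-h_m$ has the same two properties. By (5) and (6),

$$\|h\|^2=\mathbb E'[hF]=\sum_m\mathbb E'\big[(h_{m/2}-h_m)(F-M_m)\mathbf 1_{S_m}\big]\lesssim\|h\|\sum_m\frac{a_m}{m}\sqrt{q_m}.$$

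The Cauchy–Schwarz inequality and $\sum_m a_m\le8\Lambda$ finish part (a).

(b) Put $F_{1/2}=F$ and $F_m=\mathbb E'[F\mid\mathcal G_m]$. Then $D_iF=\sum_m\mathbb E_i[F_{m/2}-F_m]$ and $|F_{m/2}-F_m|\le16m$. For $m\ge2$, this difference is a $\mathbb P'$-centered function of $X_{[i+m,n]}$. By (M),

$$|D_iF|\le16+64\sum_m m\phi(m)\lesssim\Lambda. \qquad\square$$

## 7.3 The cost of the right halves

The next lemma uses a backward version of Berbee's (1979) coupling.

**Lemma 4.** *There are events $\mathcal E_{i,m}\in\sigma(X_{[i+m,n]})$ with $\mathbb P(\mathcal E_{i,m}^c)\le4\phi(m)$ such that the functions*

$$r_{i,m}(f,x)=\mathbb E\Big[\mathbf 1_{\mathcal E_{i,m}}\sum_{k\in B_{i,m}}f_k(X_k)^2\ \Big|\ X_{T_{i,m}}=x_{T_{i,m}}\Big]$$

*satisfy $\mathbb E\max_{f\in\mathcal F}\sum_{i=1}^n r_{i,m}(f,X)\le4mV$ for every scale $m$.*

*Proof.* Fix $m$, drop it from the subscripts, and fix a residue class $I$ of indices modulo $2m$. For $i\in I$, use fresh randomness to draw $U_i$ from the law of $X_{B_i}$ given $X_{T_i}$. Thus $(U_i,X_{T_i})$ has the law of $(X_{B_i},X_{T_i})$.

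Going backward through $I$, we construct variables $\tilde U_i$ with three properties. Here $j$ ranges over $I$.

1. $(\tilde U_j)_{j\ge i}$ has the law of $(X_{B_j})_{j\ge i}$.
2. $(U_j,\tilde U_j)_{j\ge i}$ is a function of $X_{T_i}$ and of randomness independent of $X$.
3. $\mathbb P(\tilde U_i\ne U_i)\le2\phi(m)$.

At the last index, take $\tilde U_i=U_i$. At an earlier index $i$, the vector $(\tilde U_j)_{j>i}$ is a function of $X_{T_{i+2m}}$ and of randomness independent of $(X,U_i)$. By (M), the law of $(U_i,(\tilde U_j)_{j>i})$ is therefore within $\phi(m)$ of the product of its two marginals. The law of $(X_{B_i},(X_{B_j})_{j>i})$ is within $\phi(m)$ of the same product.

These two laws have the same second marginal. A maximal coupling conditional on $(\tilde U_j)_{j>i}$ thus produces $\tilde U_i$, as a randomized function of $(U_i,(\tilde U_j)_{j>i})$, with all three properties.

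By property 2, $\mathbb P(\tilde U_i=U_i\mid U_i=u,X=x)$ is a function $g_i(u,x_{T_i})$. Define

$$\mathcal E_{i,m}=\{g_i(X_{B_i},X_{T_i})\ge1/2\}.$$

Property 3 and Markov's inequality give $\mathbb P(\mathcal E_{i,m}^c)\le4\phi(m)$. Moreover,

$$r_{i,m}(f,X)\le2\,\mathbb E\Big[\sum_{k\in B_i}f_k(\tilde U_{i,k})^2\ \Big|\ X\Big].$$

By Jensen's inequality and property 1, $\mathbb E\max_f\sum_{i\in I}r_{i,m}(f,X)\le2V$. Sum over the $2m$ residue classes. □

For $f$ in the convex hull of $\mathcal F$, define

$$e_j(f,x)=f_j(x_j)^2+\sum_m\frac{w_m}{m}r_{j,m}(f,x)\in[0,2].$$

This is a positive semidefinite quadratic form in $f$, and it depends on $x$ only through $x_{[j,n]}$. By Lemma 4,

$$\mathbb E\max_{f\in\mathcal F}\sum_j e_j(f,X)\le5V. \tag{7}$$

## 7.4 The cost of the left halves

For a distribution $\rho$ on $\mathcal F$ and a value $u$ of $X_{A_{i,m}}$, put

$$W_\rho(u)=\sum_f\rho(f)\sum_{k\in A_{i,m}}f_k(u_k)^2\in[0,m].$$

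A *threshold* is a function $\theta_{i,m}(x_{[1,i]},a')\in[0,m]$, where $a'$ ranges over the values of $X_i$. Given thresholds, define

$$L_{i,m}(\rho,x)=\sum_u p(u)\big[\min\{W_\rho(u),\theta(u)\}-4\phi(m)\theta(u)\big],\qquad L_i=\sum_m\frac{w_m}{m}L_{i,m}.$$

Here $p(u)=\mathbb P(X_{A_{i,m}}=u\mid X_{[1,i)}=x_{[1,i)})$ and $\theta(u)=\theta_{i,m}(x_{[1,i]},u_i)$. The function $L_i$ is concave in $\rho$, is at most $1$, and depends on $x$ only through $x_{[1,i]}$.

**Lemma 5.** *For any thresholds, $L^*=\max_\rho\sum_iL_i(\rho,X)$ satisfies $\mathbb Ee^{\eta L^*}\le e^{12\eta V}$ for $0\le\eta\le c/\Lambda^2$.*

*Proof.* For a scale $m$ and a residue class $I$ of indices modulo $2m$, let $H=\max_\rho\sum_{i\in I}L_{i,m}$. The variable $L^*$ is at most a convex combination of the variables $2H$, with weights $w_m/(2m)$. It therefore suffices to prove $\mathbb Ee^{\eta H}\le e^{6\eta V}$ for $0\le\eta\le2c/\Lambda^2$.

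Fix $m$ and $I$. Put $y_k(\rho,x)=\sum_f\rho(f)f_k(x_k)^2\in[0,1]$ and $K_t=\bigcup_{i\in I,\,i>t}A_{i,m}$. For $0\le t\le n$, define

$$\Psi_t=\sum_{i\in I,\,i<t}L_{i,m}+\sum_{k\in K_t}(3+\omega_{tk})y_k,\qquad H_t=\max_\rho\big(\Psi_t+\mathbf 1\{t\in I\}L_{t,m}\big).$$

Then $H_n=H$ and $\mathbb EH_0\le6V$.

*A lower bound on $H_{t-1}$.* Fix $t\ge1$. Let $G=\max_\rho\Psi_t$, with maximizer $\rho_x$, and put

$$Y=\mathbf 1\{t\in I\}\sum_{k\in A_{t,m}}y_k,\qquad \xi=\max_\rho(\Psi_t+Y)-G\in[0,m],\qquad N(x)=\sum_{k\in K_t}\nu_{k-t}\,y_k(\rho_x,x).$$

The objective that defines $H_{t-1}$ is at least $\Psi_t+3Y+\sum_{k\in K_t}\nu_{k-t}y_k$. Evaluate it at $\rho_x$, and also at a maximizer of $\Psi_t+Y$, where $Y\ge\xi$. This gives

$$H_{t-1}\ge G+\max\{3\xi,N\}\ge G+2\xi+N/3. \tag{8}$$

*An upper bound on $\mathbb E_tH_t$.* Let $T=T_{t,m}$ and $\bar\xi=\mathbb E_{t-1}[\xi\mid X_T]$. We claim that

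$$\mathbb E_tH_t\le\mathbb E_t[G+\bar\xi]. \tag{9}$$

If $t\notin I$, then $H_t=G$ and the claim is immediate. If $t\in I$, then $\Psi_t$ depends only on $X_{[1,t)}$ and $X_T$. Write $p$ for probabilities under $\mathbb P_{t-1}$, and put

$$\chi_u(z)=\Big(1-\frac{p(u\mid z)}{p(u)}\Big)_+=\Big(1-\frac{p(z\mid u)}{p(z)}\Big)_+\in[0,1],$$

where $u$ is a value of $X_{A_{t,m}}$ and $z$ is a value of $X_T$. Since $p(u)\le p(u\mid z)+p(u)\chi_u(z)$, every $\rho$ satisfies

$$L_{t,m}\le\mathbb E_{t-1}[Y\mid X_T]+\sum_up(u)\theta(u)\big[\chi_u(X_T)-4\phi(m)\big].$$

The last sum does not depend on $\rho$. Also, $\mathbb E_{t-1}\chi_u(X_T)$ is the total variation distance between the laws $p(z)$ and $p(z\mid u)$. Two uses of (M) thus give $\mathbb E_t\chi_u(X_T)\le4\phi(m)$. Since $\theta(u)$ is determined by $X_{[1,t]}$, the last sum has nonpositive $\mathbb E_t$-expectation. Finally, Jensen's inequality gives

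$$\max_\rho\big(\Psi_t+\mathbb E_{t-1}[Y\mid X_T]\big)\le G+\bar\xi .$$

This proves (9).

*The supermartingale.* By (8) and (9),

$$\mathbb E_tH_t-\mathbb E_{t-1}H_{t-1}\le D-\Delta,\qquad D=D_tG+D_t\bar\xi,\qquad \Delta=\mathbb E_{t-1}[\xi+N/3].$$

If $x$ and $x'$ differ only on $J_{t,m'}$, then

$$G(x)-G(x')\le6\sum_{k\in J_{t,m'}\cap K_t}y_k(\rho_x,x)\le12m' .$$

Hence $(G(x)-G(x'))_+^2\le72m'\sum_{k\in J_{t,m'}\cap K_t}y_k(\rho_x,x)$. Apply Lemma 3 with no exceptional events, and use (4). We get $|D_tG|\lesssim\Lambda$ and $\mathbb E_{t-1}(D_tG)^2\lesssim\Lambda^2\mathbb E_{t-1}N$.

By (M), $|D_t\bar\xi|\le2m\phi(m)\lesssim\Lambda$. Since $\bar\xi\ge0$, we also have $\mathbb E_{t-1}|D_t\bar\xi|\le2\mathbb E_{t-1}\xi$. Altogether,

$$|D|\lesssim\Lambda,\qquad \mathbb E_{t-1}D^2\lesssim\Lambda^2\Delta .$$

We use $e^z\le1+z+z^2$ for $|z|\le1$. When $c$ is small enough, it gives

$$\mathbb E_{t-1}e^{\eta D}\le\exp(\eta^2\mathbb E_{t-1}D^2)\le e^{\eta\Delta}.$$

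So $\exp(\eta\mathbb E_tH_t)$ is a supermartingale, and $\mathbb Ee^{\eta H}\le e^{\eta\mathbb EH_0}\le e^{6\eta V}$. □

## 7.5 The penalized supremum

Fix $\kappa\in(0,1]$ and a sign $\sigma\in\{1,-1\}$. For a distribution $\rho$ on $\mathcal F$, let $f_\rho$ and $c_\rho$ be the $\rho$-averages of $f$ and $c_f$. For $0\le i\le n$, define

$$\Theta_i(\rho,x)=c_\rho+\sum_{j=1}^nf_{\rho,j}(x_j)+\sigma\kappa\Big(\sum_{j>i}\omega_{ij}\,e_j(f_\rho,x)-\sum_{j\le i}L_j(\rho,x)\Big),\qquad Z_i(x)=\max_\rho\Theta_i(\rho,x).$$

The maximum is over point masses when $\sigma=1$, and over all distributions when $\sigma=-1$. We have

$$\sigma(\Theta_{i-1}-\Theta_i)=\kappa(R_i+L_i),\qquad R_i(\rho,x)=\sum_{j\ge i}\nu_{j-i}\,e_j(f_\rho,x)\in[0,6]. \tag{10}$$

The next lemma shows that this change in the penalty pays for the conditional variance at time $i$.

**Lemma 6.** *Given the thresholds before time $i$, those at time $i$ can be chosen so that $\Delta_i=\sigma\mathbb E_i[Z_{i-1}-Z_i]$ satisfies*

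$$0\le\Delta_i\le7,\qquad |D_iZ_{i-1}|\lesssim\Lambda,\qquad \mathbb E_{i-1}(D_iZ_{i-1})^2\lesssim\frac{\Lambda^2}{\kappa}\,\mathbb E_{i-1}\Delta_i .$$

*Proof.* Fix $X_{[1,i)}$ and use the notation of Section 7.2. Write $F=Z_{i-1}$ and $\Theta=\Theta_{i-1}$. The bound $\Delta_i\le7$ follows from (10).

Suppose that $x$ and $x'$ differ only on $J=J_{i,m}$. The only terms of $\Theta$ that change are $f_{\rho,j}$ and $e_j$ with $j\in J$. Therefore

$$|F(x)-F(x')|\le16m, \tag{11}$$

and Lemma 3(b) gives $|D_iF|\lesssim\Lambda$.

*Step 1: choosing the thresholds.* A *selector* is a rule that draws, given $X$, one of the distributions $\rho$ allowed in the maximum. Its *slack* is $s=F(X)-\Theta(\rho,X)\ge0$.

Given a selector and a scale $m$, let $U$ be a $\mathbb P'$-copy of $X_{A_{i,m}}$ that is independent of $(X,\rho)$. Let $\hat\theta_m(a,a')$ be the least $z\ge0$ such that

$$\mathbb P'\big(W_\rho(U)>z\mid X_i=a,\ U_i=a'\big)\le8\phi(m).$$

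Write $\hat L_{i,m}$ and $\hat L_i$ for the penalties with these thresholds. Whenever $\hat\theta_m(a,a')>0$, the event $W_\rho(U)\ge\hat\theta_m(a,a')$ has conditional probability at least $8\phi(m)$. Hence

$$\mathbb E_i\hat L_{i,m}(\rho,X)\ge\tfrac12\,\mathbb E_i\min\{W_\rho(U),\hat\theta_m(X_i,U_i)\}\ge0. \tag{12}$$

We claim that the thresholds defining $Z_i$ and a selector can be chosen so that

$$\Delta_i\ge\mathbb E_i\big[s+\kappa(R_i+\hat L_i)(\rho,X)\big]. \tag{13}$$

If $\sigma=-1$, select a maximizer $\rho_X$ of $\Theta(\cdot,X)$ and use the thresholds $\hat\theta_m$. Then $s=0$, and (13) follows by evaluating $\Theta_i$ at $\rho_X$.

If $\sigma=1$, fix the value of $X_i$. By (10), for any thresholds,

$$\Delta_i=\min_{\text{selectors}}\ \mathbb E_i\big[s+\kappa(R_i+L_i)(\rho,X)\big].$$

Selectors now form a finite product of simplices, and the thresholds form a compact box. The expectation is linear in the selector and concave in the thresholds. Choose a saddle point for each value of $X_i$. Against the chosen selector, no other thresholds give a value above $\Delta_i$. Applying this to $\hat\theta_m$ proves (13).

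In both cases, (12) and (13) show that $\Delta_i\ge0$.

*Step 2: changing one window.* Let $x,x'$ differ only on $J=J_{i,m}$, and let $\rho$ be selected at $x$.

If $\sigma=1$, then $F(x')\ge\Theta(\rho,x')$. Since $|f_{\rho,j}(x_j)|\le\sqrt{e_j(f_\rho,x)}$ and $0\le e_j\le2$,

$$F(x)-F(x')\le s+\sum_{j\in J}\Big(|f_{\rho,j}(x'_j)|+6\sqrt{e_j(f_\rho,x)}\Big). \tag{14}$$

If $\sigma=-1$, let $\rho'=\rho_{x'}$. Write $\Theta(\rho,x')=\Xi(\rho)-Q(\rho,\rho)$, where $Q$ is the symmetric bilinear form with

$$Q(\rho,\rho)=\kappa\sum_{j\in J}\omega_{i-1,j}\,e_j(f_\rho,x').$$

The function $\Xi$ is concave, because each $e_j$ is convex in $\rho$ and each $L_j$ is concave. Compare the maximizer $\rho'$ with $(1-z)\rho'+z\rho$, and let $z\downarrow0$. This gives

$$\Xi(\rho)-\Xi(\rho')\le2Q(\rho,\rho')-2Q(\rho',\rho').$$

By the Cauchy–Schwarz inequality for each form $e_j$, and since $e_j\le2$,

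$$\Xi(\rho)\le F(x')+2Q(\rho,\rho')\le F(x')+9\sum_{j\in J}\sqrt{e_j(f_{\rho'},x')}.$$

The terms $e_j(f_\rho,x)$ enter $\Theta$ with a negative sign, so

$$F(x)\le\Xi(\rho)+\sum_{j\in J}\big(f_{\rho,j}(x_j)-f_{\rho,j}(x'_j)\big).$$

Combining the last two displays,

$$F(x)-F(x')\le\sum_{j\in J}\Big(|f_{\rho,j}(x_j')|+\sqrt{e_j(f_\rho,x)}+9\sqrt{e_j(f_{\rho'},x')}\Big). \tag{15}$$

Now take $(x,x')=(X,X^m)$, with $\rho$ and $X^m$ independent given $X$. By (11), we may replace $s$ in (14) by $\min\{s,16m\}$, whose square is at most $16ms$. In (15), the pair $(\rho',X^m)$ has the law of $(\rho,X)$. So in both cases, for any event $\mathcal A$,

$$\mathbb E'\big[(F(X)-F(X^m))_+^2\mathbf 1_{\mathcal A}\big]\lesssim m\,\mathbb E'\Big[s+\sum_{j\in J}e_j(f_\rho,X)+\mathbf 1_{\mathcal A}\sum_{j\in J}f_{\rho,j}(X^m_j)^2\Big]. \tag{16}$$

*Step 3: the exceptional events.* Write $p$ for probabilities under $\mathbb P'$, and $p_0$ for probabilities under $\mathbb P$. Let $\mathcal A_m$ be the event that all of the following hold:

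- (i) $p(X^m_A\mid X_T)\le2p(X^m_A)$;
- (ii) $p(X^m_B\mid X_T)\le2p_0(X^m_B\mid X_T)$ and $X^m\in\mathcal E_{i,m}$;
- (iii) $W_\rho(X^m_A)\le\hat\theta_m(X_i,X^m_i)$.

We check the hypothesis of Lemma 3(a). Note that any two distributions $q,q'$ satisfy $q\{q>2q'\}\le2d_{\rm TV}(q,q')$.

Condition (i) is equivalent to $p(X_T\mid X^m_A)\le2p(X_T)$. By (M), it fails with probability at most $4\phi(m)$ given $X^m_A$, and hence also given $X^m_i$.

For (ii), the laws of $X_{B\cup T}$ under $\mathbb P'$ and $\mathbb P$ are within $\phi(m)$. By the triangle inequality,

$$\mathbb E'\,d_{\rm TV}\big(p(\cdot\mid X_T),\,p_0(\cdot\mid X_T)\big)\le2\phi(m),$$

where both are laws of $X_B$. The first part of (ii) thus fails with $\mathbb P'$-probability at most $4\phi(m)$. By Lemma 4 and (M), the second part fails with probability at most $5\phi(m)$. Both parts concern only $X^m_{[i+m,n]}$. By (M), condition (ii) fails with probability at most $11\phi(m)$ given $X^m_i$.

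So (i) or (ii) fails with probability at most $15\phi(m)$ given $X^m_i$. The conditional probability of this failure given $X$ is a function of $X_T$ with values in $[0,1]$. By (M), its probability given $X_i$ is at most $17\phi(m)$.

Restricted to (i), the law of $(X,\rho,X^m_A)$ is at most twice the law of $(X,\rho,U)$. Therefore

$$\mathbb P'\big(\text{(i) holds, (iii) fails},\ X_i=a,\ X^m_i=a'\big)\le16\phi(m)\,p(a)\,p(a').$$

Sum over $a'$ or over $a$. It follows that $\mathcal A_m^c$ has probability at most $33\phi(m)$ given either $X_i$ or $X^m_i$.

*Step 4: conclusion.* Jensen's inequality gives $\sum_{j\in A}f_{\rho,j}(u_j)^2\le W_\rho(u)$. By (i), (iii) and (12),

$$\mathbb E'\Big[\mathbf 1_{\mathcal A_m}\sum_{j\in A}f_{\rho,j}(X_j^m)^2\Big]\le4\,\mathbb E'\hat L_{i,m}(\rho,X).$$

By (ii),

$$\mathbb E'\Big[\mathbf 1_{\mathcal A_m}\sum_{j\in B}f_{\rho,j}(X_j^m)^2\Big]\le2\,\mathbb E'r_{i,m}(f_\rho,X).$$

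Insert these bounds into (16) and apply Lemma 3(a). Using $\sum_m(w_m/m)r_{i,m}\le e_i$ and (4), we obtain

$$\mathbb E'(D_iF)^2\lesssim\Lambda^2\,\mathbb E'\big[s+(R_i+\hat L_i)(\rho,X)\big].$$

Since $\kappa\le1$, inequality (13) bounds the right side by $\Lambda^2\kappa^{-1}\mathbb E'\Delta_i$. □

## 7.6 Proof of Theorem 1

*The finite case.* Choose the thresholds successively for $i=1,\dots,n$ by Lemma 6. Then

$$\sigma\big(\mathbb E_iZ_i-\mathbb E_{i-1}Z_{i-1}\big)=\sigma D_iZ_{i-1}-\Delta_i .$$

Put $\lambda=c\kappa/\Lambda^2$. For small enough $c$, this increment is at most $1/\lambda$ in absolute value. By Lemma 6,

$$\mathbb E_{i-1}e^{\lambda(\sigma D_iZ_{i-1}-\Delta_i)}\le1-\lambda\mathbb E_{i-1}\Delta_i+2\lambda^2\,\mathbb E_{i-1}\big[(D_iZ_{i-1})^2+7\Delta_i\big]\le1 .$$

It follows that $\mathbb E\exp\big(\lambda\sigma(Z_n-\mathbb EZ_0)\big)\le1$.

For either sign, the definitions give $\sigma Z\le\sigma Z_n+\kappa L^*$. By (7) and $\omega_{0j}\le3$, they also give $\sigma\mathbb EZ_0\le\sigma\mathbb EZ+15\kappa V$. Thus

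$$\sigma(Z-\mathbb EZ)\le\sigma(Z_n-\mathbb EZ_0)+\kappa L^*+15\kappa V .$$

By the Cauchy–Schwarz inequality and Lemma 5,

$$\log\mathbb E\,e^{\lambda\sigma(Z-\mathbb EZ)/2}\le\frac{27}{2}\lambda\kappa V=\frac{27}{2c}\Lambda^2V\lambda^2 .$$

Letting $\kappa$ range over $(0,1]$ and $\sigma$ over both signs proves (1) with $\Lambda^2$ in place of $\tau$, when $b=1$. Rescaling gives any $b$.

*General spaces and classes.* For a finite class on arbitrary spaces, round each $f_i$ toward zero to a grid of mesh $\varepsilon$. Replace $X_i$ by the vector of these rounded values. The new variables take finitely many values, and neither $\phi$ nor $V$ increases. The variable $Z$ changes by at most $n\varepsilon$, so we may let $\varepsilon\to0$.

For a countable class, take finite subclasses that increase to $\mathcal F$ and apply dominated convergence.

*Replacing $\Lambda^2$ by $\tau$.* Fix an integer $m\ge1$ and group the observations into consecutive blocks of length $m$, the last possibly shorter. Treat each block as one variable, and sum the functions $f_i$ within it.

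This leaves $Z$ unchanged. The new functions are bounded by $mb$, and the new variance term is at most $mV$ by the Cauchy–Schwarz inequality. The new mixing coefficient at lag $k$ is at most $\phi((k-1)m+1)$. Applying the bound just proved with the best $m$ gives (1).

Finally, (2) follows from (1) and Markov's inequality, with

$$|\lambda|=\min\Big\{\sqrt{t/(C\tau V)},\ 1/(C\tau b)\Big\}. \qquad\square$$
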